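# Pure-Past Action Masking with Hidden Fluents: The Cube-Root Cost of Adaptive Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much memory pure-past action masking needs when some fluents are hidden. The environment is a known finite POMDP and the horizon $T$ is known. The mask must allow actions that are unlikely to violate their formula and block those that are likely to, with a fixed gap between the two thresholds. We count the bits kept between steps and do not restrict computation. For $n$ subformulas and $m$ hidden states, we give a randomised mask with $\tilde O(mnT^{1/3})$ bits. With high probability, it makes no wrong decision against any agent that sees its decisions but not its memory. The exponent is optimal for every upper threshold of at most $0.99$: with one hidden fair coin and $O(\log^2T)$ subformulas, $\Omega(T^{1/3}/\log T)$ bits are needed even to keep the expected fraction of wrong steps below $1/25$. Masks that are deterministic, or reveal their memory, need $\Omega(T)$ bits. The cube-root bounds also settle, up to polylogarithmic factors, the worst-case memory cost of making a polylogarithmic-memory streaming algorithm for a promise decision problem robust to adaptive inputs.

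## 1 Introduction

A reinforcement learning agent that explores a real environment has to be kept away from unsafe actions. Shields (Alshiekh et al. 2018) achieve this with an automaton that can have doubly exponentially many states in the size of the specification. Pure-Past Action Masking (PPAM) (Varricchione et al. 2024) instead guards each action with a formula of Pure-Past Linear Temporal Logic (PPLTL). The mask needs one bit per subformula, however long the agent runs.

This economy depends on the mask observing every fluent. Varricchione et al. leave hidden fluents to future work. In that setting, a mask can only know the probability that a formula holds, and the obvious way to compute it keeps a weight for every truth assignment to the subformulas. Sampling offers a lightweight alternative: simulate a few possible pasts, and evaluate the formulas on each. This works on any history fixed in advance. However, a learning agent reacts to what the mask allows. Each decision leaks information about the samples, and the agent may steer towards histories on which they are misleading.

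In this paper, we find the price of this feedback. For a known finite POMDP, a known horizon $T$ and fixed risk thresholds (the upper one at most $0.99$), the memory kept between steps is as follows.

| The agent reacts to | Bits sufficient | Bits necessary |
|---|---|---|
| nothing (fixed history) | $\tilde O(mn)$ | |
| the mask's decisions | $\tilde O(mnT^{1/3})$ | $\Omega(T^{1/3}/\log T)$ |
| the mask's memory | $\tilde O(T)$ | $\Omega(T)$ |

Here $n$ is the number of subformulas and $m$ the number of hidden states. The notation $\tilde O$ hides polylogarithmic factors, which we make explicit below. The lower bounds hold with $m=2$ and $n=O(\log^2T)$. They are unconditional, and apply to all masks, whether or not they use sampling. We also show that, over exponentially long horizons, a single hidden coin can force doubly exponentially many mask states.

The upper bound applies to arbitrary randomised streaming algorithms with Boolean outputs. To our knowledge, the best general bounds on the cost of adaptive inputs for such algorithms were $\tilde O(T^{1/2})$ (Hassidim et al. 2020) and $\Omega(T^{1/5})$ (Kaplan et al. 2021). We improve both, so that the exponents meet. Our construction saves memory and not time: its updates may take exponential time.

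## 2 Background

In this section, we recall PPAM and fix our model of the environment.

### 2.1 Pure-Past Action Masks

PPLTL formulas are built from a set $Prop$ of fluents using Boolean connectives, $\ominus$ ("yesterday") and $\mathcal S$ ("since"). They are evaluated at the last step of a finite trace. The formula $\ominus\psi$ holds if there is a previous step and $\psi$ held there. The formula $\psi_1\,\mathcal S\,\psi_2$ holds if $\psi_2$ held at some step, and $\psi_1$ held at all later steps.

A *PPAM specification* assigns a formula $\varphi_a$ to each action $a$. Its *size* $n$ is the total number of distinct subformulas. Their truth values at step $t$ form a vector $v_t\in\{0,1\}^n$. There is a function $\mathit{step}$ with $v_t=\mathit{step}(v_{t-1},x_t)$, where $x_t$ is the set of fluents true at step $t$ and $v_0=0$ (Varricchione et al. 2024, Proposition 1).

### 2.2 Partially Observable Worlds

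Rewards play no role in our results, so we omit them.

**Definition 1 (World).** *A world is a tuple $(W,w_0,Act,O,P,Lab)$ where:*

- *$W$ is a set of $m$ hidden states, and $w_0$ is the initial state;*
- *$Act$ and $O$ are finite sets of actions and observations;*
- *$P(w',o\mid w,a)$ is the probability of moving to $w'$ and emitting $o$ when $a$ is performed in $w$;*
- *$Lab:Act\times O\times W\to2^{Prop}$ gives the fluents $x_t=Lab(a_t,o_t,w_t)$.*

Given a *history* $h_t=a_1o_1\dots a_to_t$, the *weight* of a path $w_0\dots w_t$ is $\prod_iP(w_i,o_i\mid w_{i-1},a_i)$. We only consider histories for which some path has positive weight. We write $p_{\min}$ for the least positive entry of $P$.

## 3 Masking with Hidden Fluents

In this section, we state the masking problem and solve it for fixed histories.

**Definition 2 (Risk).** *The risk $\mathit{risk}_a(h_t)$ is the fraction of the total path weight carried by paths whose trace $x_1\dots x_t$ falsifies $\varphi_a$.*

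If the agent sees only the history and the mask's decisions, this is the conditional probability that performing $a$ next violates the specification.

**Definition 3 (Runtime mask).** *A runtime mask with $s$ bits has a memory in $\{0,1\}^s$. At step $t$, it applies an arbitrary randomised rule to $t$, its memory and $(a_t,o_t)$. The rule returns the new memory and the set of actions allowed next. Actions with $\varphi_a=\mathit{true}$ are always allowed.*

**Definition 4 (Wrong step).** *Fix thresholds $0\le\rho_0<\rho_1\le1$. A step is wrong if the mask blocks an action of risk at most $\rho_0$, or allows an action of risk at least $\rho_1$.*

**Example 1.** *A serving robot may give a guest a drink only if the guest has not had one before. A camera reports only some of the earlier deliveries. With $\rho_0=0.01$ and $\rho_1=0.05$, serving must be allowed when an earlier drink has probability at most 1%, and blocked when it has probability at least 5%.*

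An *opponent* is any process that generates the history. It is *oblivious* if it fixes the history in advance. It is *adaptive* if it may use the mask's earlier outputs, and *white-box* if it may also read the mask's memory. Our upper bounds let the opponent choose both actions and observations. Our lower bounds use only an agent that obeys the mask.

More generally, a *streaming algorithm* with $b$ bits is a device as in Definition 3 that reads letters from a finite alphabet $\Gamma$ and outputs one bit for each $a\in Act$. We write $\mu_a(h)$ for the probability that bit $a$ is 1 after the fixed input $h$.

For an accuracy $\alpha\in(0,1/2]$, let
$$\Lambda=\log_2\big(2T\,|Act|\,|O|\,\alpha^{-1}\log_2(2/p_{\min})\big).$$
The next lemma uses backward sampling, as in particle smoothing (Olsson and Westerborn 2017).

**Lemma 1.** *There is a streaming algorithm with $O(m(n+\Lambda))$ bits such that $|\mu_a(h)-\mathit{risk}_a(h)|\le\alpha$ for all $a$ and all histories $h$ of length at most $T$.*

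*Proof.* For each $w\in W$, store a number $f_t(w)$ and a vector $z_t(w)\in\{0,1\}^n$. Initially, $f_0$ is the indicator of $w_0$ and $z_0(w)=0$. At step $t$, compute
$$g_t(w')=\sum_wf_{t-1}(w)P(w',o_t\mid w,a_t).$$
If $g_t(w')=0$, set $f_t(w')=0$. Otherwise, round $g_t(w')$ up to an integer power of $1+\alpha/(2T)$ to obtain $f_t(w')$. Then draw $w$ with probability proportional to its term in the sum, and set
$$z_t(w')=\mathit{step}(z_{t-1}(w),Lab(a_t,o_t,w')).$$
Finally, draw $w^*$ with probability proportional to $f_t(w^*)$. Output 1 in bit $a$ if $\varphi_a$ is false in $z_t(w^*)$.

Following the draws backwards from $w^*$ gives a path whose truth vector is $z_t(w^*)$. The probability of this path is proportional to its weight times $\prod_if_i(w_i)/g_i(w_i)$. This product lies in $[1,1+\alpha]$, which gives the accuracy. Each nonzero $f_t(w)$ lies in $[p_{\min}^T,2]$, so its exponent takes $O(\Lambda)$ bits. □

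Against an oblivious opponent, it suffices to average $O(\alpha^{-2}\log(T|Act|/\beta))$ independent copies. By Hoeffding's inequality, all risks are then estimated within $2\alpha$ with probability at least $1-\beta$. This gives the first row of the table.

## 4 A Mask with Cube-Root Memory

In this section, we protect the copies from an adaptive opponent. The idea is to answer from a public hypothesis, and to use the copies only to detect when the hypothesis is wrong.

Within a phase of $L$ steps, the only unknown is the distribution of the algorithm's memory at the start of the phase. If we buffer the phase, multiplicative weights learns enough about this distribution after $O(b)$ corrections, however large $L$ is. There are then about $bT/L$ corrections in total, and the number of copies needed grows as the square root of this number. Balancing the copies against the buffer gives the cube root.

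**Theorem 1.** *Let $\mathcal A$ be a streaming algorithm with $b\ge1$ bits, and let $\alpha,\beta\in(0,1/2]$. For each horizon $T$, there is an algorithm that keeps*
$$O\big(b\,T^{1/3}\alpha^{-2}\log(2T|\Gamma||Act|)\log(1/\beta)\big)$$
*bits between steps and has the following property. Against every adaptive opponent, with probability at least $1-\beta$, it outputs $\mu_a(h_t)$ within $\alpha$ for all $t\le T$ and all $a$.*

*Proof.* We first obtain failure probability $1/10$. Put
$$\eta=\alpha/8,\qquad u=\lceil b/\eta^2\rceil,\qquad L=u\lceil T^{1/3}\rceil.$$
If $L>T$, we store the whole input and compute $\mu_a$ exactly, which is within the bound. So assume $L\le T$, and put
$$\kappa=\frac4\alpha\ln(600T|Act|),\qquad k=\lceil200\kappa T^{1/3}/\alpha\rceil,\qquad\mathrm{sig}(x)=\frac1{1+e^{-x}}.$$

**The algorithm.** Run $k$ independent copies of $\mathcal A$ throughout. Divide time into phases of $L$ steps. Store the letters of the current phase and a list of the *alarms* raised in it. An alarm is a triple $(t,a,\varsigma)$ with $\varsigma\in\{+1,-1\}$.

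For $z\in\{0,1\}^b$, let $f_{t,a}(z)$ be the probability that $\mathcal A$ outputs 1 in bit $a$ at step $t$, if it starts the phase with memory $z$ and reads the stored letters. The *hypothesis* is the distribution
$$D(z)\propto\exp\Big(\eta\sum_{\text{listed }(t,a,\varsigma)}\varsigma f_{t,a}(z)\Big).$$
It is determined by the stored data, so it takes no further memory.

At step $t$, treat each $a$ as follows. Let $\hat\mu$ be the fraction of copies whose bit $a$ is 1, and let $g=\mathbb E_Df_{t,a}$. For $\varsigma=+1$ and then $\varsigma=-1$, run a *test* that raises the alarm $(t,a,\varsigma)$ with probability
$$\mathrm{sig}\big(\kappa(\varsigma(\hat\mu-g)-\alpha/2)\big).$$
After an alarm, recompute $g$ and restart the two tests. When both are silent, output $g$. If a phase reaches $u$ alarms, stop testing and output 0 from then on.

The copies take $kb$ bits, the letters $O(L\log(2|\Gamma|))$ bits, and the list $O(u\log(2T|Act|))$ bits. All three are within the bound. There are at most $2T/L$ phases. Hence there are at most $B=2T^{2/3}$ alarms, and at most $2T|Act|+2B\le6T|Act|$ tests.

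**The transcript reveals little about the copies.** Fix the opponent's coins. Let $\omega_j$ contain the random choices of copy $j$ for every possible step, memory and letter. The seeds $\omega_1,\dots,\omega_k$ are independent. Let $Y$ be the transcript of all letters and test results. It determines all outputs.

Let $Q_j$ be the law of the transcript when copy $j$ is counted as 0 in every $\hat\mu$. It depends on the seeds only through $\omega_{-j}$, the seeds other than $\omega_j$. This change moves the argument of each sigmoid by at most $\varepsilon=\kappa/k\le1/2$.

For $|x'-x|\le\varepsilon$, we have
$$\mathrm{KL}\big(\mathrm{Ber}(\mathrm{sig}(x))\,\|\,\mathrm{Ber}(\mathrm{sig}(x'))\big)\le\varepsilon^2\,\mathrm{sig}(x).$$
Indeed, the left side is the first-order Taylor remainder of $\ln(1+e^x)$. Between $x$ and $x'$, the second derivative of this function is at most $e^\varepsilon\mathrm{sig}(x)\le2\,\mathrm{sig}(x)$.

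The expected sum of the alarm probabilities equals the expected number of alarms. So the chain rule gives $\mathrm{KL}(\mathrm{law}(Y\mid\omega)\,\|\,Q_j)\le\varepsilon^2B$. Since the seeds are independent, the mutual information satisfies
$$I(\omega;Y)\le\sum_jI(\omega_j;Y\mid\omega_{-j})\le k\varepsilon^2B=\kappa^2B/k.$$

**The copies stay representative.** Let $E$ be the event that $|\hat\mu-\mu_a(h_t)|>\alpha/8$ for some $t$ and $a$. It is determined by $\omega$ and $Y$. If these were independent, Hoeffding's inequality would bound its probability by
$$p_0=2T|Act|\,e^{-k\alpha^2/32}\le e^{-k\alpha^2/64}.$$
The data processing inequality, applied to the indicator of $E$, gives
$$\Pr[E]\le\frac{I(\omega;Y)+\ln2}{\ln(1/p_0)}\le\frac{64\kappa^2B}{k^2\alpha^2}+\frac{64\ln2}{k\alpha^2}<\frac1{50}.$$

**The outputs are accurate.** A test *misfires* if it raises an alarm when $\varsigma(\hat\mu-g)\le\alpha/4$, or is silent when $\varsigma(\hat\mu-g)\ge3\alpha/4$. Each test misfires with conditional probability at most $e^{-\kappa\alpha/4}$. So the probability of any misfire is at most $1/100$.

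Suppose that no test misfires and $E$ does not occur. Fix a phase. Let $D^*$ be the law of the memory of a fresh run of $\mathcal A$ on the input that precedes the phase. Then $\mu_a(h_t)=\mathbb E_{D^*}f_{t,a}$ throughout the phase.

Every alarm satisfies $\varsigma(\mu_a(h_t)-g)\ge\eta$. By Hoeffding's lemma, listing it changes $\mathrm{KL}(D^*\|D)$ by
$$-\eta\varsigma\mu_a(h_t)+\ln\mathbb E_De^{\eta\varsigma f_{t,a}}\le-\eta\varsigma(\mu_a(h_t)-g)+\eta^2/8\le-7\eta^2/8.$$
This divergence is nonnegative and starts at no more than $b\ln2$. Hence the phase has fewer than $u$ alarms. Each output follows two silent tests, so it is within $3\alpha/4+\alpha/8<\alpha$ of $\mu_a(h_t)$.

**Amplification.** Run $d$ independent instances and output the median. For one instance with visible transcript $y$, let $V(y)$ be the supremum, over opponents, of the conditional probability that some output of the instance is inaccurate.

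Given all visible transcripts, the memories of the instances are independent. So $\prod_i(1+3V(y_i))$ is a supermartingale. It starts at no more than $1.3^d$, and ends at $4^e$ if $e$ instances fail. Therefore $\Pr[e\ge d/2]\le0.65^d$, and $d=O(\log(1/\beta))$ suffices. □

**Theorem 2.** *Fix a world, a specification of size $n$, a horizon $T$ and $\beta\in(0,1/2]$. Let $\alpha=(\rho_1-\rho_0)/5$. There is a runtime mask with*
$$O\big(m(n+\Lambda)\,\Lambda\,\alpha^{-2}\,T^{1/3}\log(1/\beta)\big)$$
*bits that, against every adaptive opponent, has no wrong step among the first $T$ with probability at least $1-\beta$.*

*Proof.* Apply Theorem 1 to the algorithm of Lemma 1. This estimates every risk within $2\alpha$. Allow an action if its formula is $\mathit{true}$ or its estimate is below $(\rho_0+\rho_1)/2$. □

In particular, with probability at least $1-\beta$, the mask never interferes with a policy that uses only actions of risk at most $\rho_0$. In this sense it retains the permissiveness of fully observable PPAM.

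## 5 The Cube Root Is Necessary

In this section, we take $\rho_0=0$ and $\rho_1=0.99$. A step is then wrong only if the mask blocks a certainly safe action or allows an almost certainly unsafe one. The lower bounds therefore hold for all thresholds with $\rho_1\le0.99$.

The agent gives the mask $N$ keys, and then asks encrypted questions about them. A small mask can decrypt only a small fraction of each question. About $N^2$ questions suffice to find out which fraction. This plan follows Kaplan et al. (2021). To reach the cube root, we make each question take only $O(N)$ steps, by deriving all $N$ pads from one short random string.

### 5.1 The Specification

Fix $r,\ell\ge1$. The world has one hidden fluent $\mathit{coin}$, which is tossed fairly and independently at every step. Thus $m=2$. There is a single, uninformative observation. The other fluents are
$$\mathit{load},\ \mathit{pad},\ \mathit{text},\ \mathit{bit},\ \mathit{pick}_c,\ \mathit{adr}_c,\ \mathit{dat}_{i,c}\qquad(c\le r,\ i\le\ell).$$
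Each set of these fluents is an action with formula $\mathit{true}$, and makes exactly those fluents true. There is one further action, `go`, which makes none of them true.

Write $\mathit{last}(\chi,\psi)=(\neg\chi)\,\mathcal S\,(\chi\wedge\psi)$. This is the value of $\psi$ at the latest step where $\chi$ held, and is false if there is no such step. Define
$$\begin{aligned}
\mathit{idx}_c&=\mathit{last}(\mathit{pick}_c,\mathit{coin}),\\
\mathit{me}&=\textstyle\bigwedge_c(\mathit{adr}_c\leftrightarrow\mathit{idx}_c),\\
\mathit{key}_{i,c}&=\mathit{last}(\mathit{load}\wedge\mathit{me},\ \mathit{dat}_{i,c}),\\
\mathit{cell}_i&=\mathit{last}\big(\mathit{pad}\wedge\textstyle\bigwedge_c(\mathit{adr}_c\leftrightarrow\mathit{key}_{i,c}),\ \mathit{bit}\big),\\
\varphi_{\texttt{go}}&=\neg\big(\mathit{last}(\mathit{text}\wedge\mathit{me},\mathit{bit})\oplus\mathit{cell}_1\oplus\dots\oplus\mathit{cell}_\ell\big).
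\end{aligned}$$
We call this specification $\Phi_{r,\ell}$. Its size is $O(r\ell)$.

Let $N\le U\le2^r$ be powers of two. Write $[N]=\{0,\dots,N-1\}$ and $\mathcal K=[U]^\ell$. The agent uses the following routines, with the fluents $\mathit{adr}_c$ encoding an address in binary.

- **Setup.** It sets $\mathit{pick}_1,\dots,\mathit{pick}_{\log_2N}$ in successive steps. The formulas $\mathit{idx}_c$ now encode a hidden uniform index $J\in[N]$. Then, for each $j\in[N]$, it sets $\mathit{load}$ with address $j$, and encodes a key $K_j\in\mathcal K$ in $\mathit{dat}$.
- **Pad stage.** For each $e\in[U]$, it sets $\mathit{pad}$ with address $e$ and $\mathit{bit}=Z_e$, where $Z\in\{0,1\}^U$. Define $\pi_j=\bigoplus_{i\le\ell}Z_{K_{j,i}}$.
- **Text stage.** To ask $q\in\{0,1\}^N$, it sets $\mathit{text}$ with address $j$ and $\mathit{bit}=q_j\oplus\pi_j$, for each $j\in[N]$.
- **Idle stage.** It sets no fluents for $U$ steps.

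During the idle stage, $\varphi_{\texttt{go}}$ is false exactly when $q_J=1$. The risk of `go` is therefore $|q|/N$, where $|q|$ is the number of ones in $q$.

### 5.2 Tracing the Keys

The agent chooses its questions by a fingerprinting procedure in the style of Tardos (2008) and Steinke and Ullman (2015). It runs for $R$ rounds. Each index $j\in[N]$ has a score, initially 0. An index is *active* until its score exceeds $\theta=\sqrt{2R\ln(100N)}$, and *retired* afterwards. A round proceeds as follows.

1. With probability $1/3$ each, choose $p=0$, or $p=1$, or $p=\mathrm{sig}(x)$ with $x$ uniform in $[-\ln N,\ln N]$.
2. Draw $q_j\sim\mathrm{Ber}(p)$ independently for active $j$. Set $q_j=0$ for retired $j$.
3. Receive an answer $y\in\{0,1\}$, and add $y(q_j-p)$ to the score of each active $j$.

The round is *lost* if $q=0$ and $y=1$, or if $|q|\ge0.99N$ and $y=0$.

**Lemma 2.** *Let $N\ge100$, $R\ge N^2\ln^3N$, and $F\subseteq[N]$ with $|F|\le N/100$. Suppose each answer depends only on earlier rounds, on $(q_j)_{j\in F}$, and on independent randomness. Then the expected number of lost rounds is at least $R/4$.*

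*Proof.* Condition on the past of a round. Let $G(p)$ be the probability that $y=1$ given $p$, and let $F'$ be the set of active indices in $F$. Differentiating the Bernoulli probabilities gives
$$\frac{d}{dx}G(\mathrm{sig}(x))=\mathbb E\Big[y\sum_{j\in F'}(q_j-p)\ \Big|\ p=\mathrm{sig}(x)\Big].$$
Scores do not change when $p\in\{0,1\}$. So the expected increase in the total score of $F$ is
$$\frac{G(\frac N{N+1})-G(\frac1{N+1})}{6\ln N}\ge\frac{G(1)-G(0)-0.02}{6\ln N}.$$
The inequality holds because changing $p$ by $1/(N+1)$ changes $G$ by at most $|F|/(N+1)$.

Call the round *bad* if $p\in\{0,1\}$ and $y\ne p$. If this has conditional probability $e$, then $G(1)-G(0)=1-3e$. No score ever exceeds $\theta+1\le3\sqrt{R\ln N}$. Summing over the rounds,
$$0.98R-3\,\mathbb E[\text{bad rounds}]\le6\ln N\cdot\frac N{100}\cdot3\sqrt{R\ln N}\le0.18R.$$
Hence the expected number of bad rounds is at least $0.8R/3$.

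For $j\notin F$, the score is a martingale with increments in $[-1,1]$. By the maximal form of Azuma's inequality, $j$ is retired with probability at most $1/(100N)$. So, with probability at least $0.99$, only indices in $F$ are ever retired. In that case every bad round is lost. Finally, $0.8R/3-R/100\ge R/4$. □

### 5.3 A Small Mask Knows Few Keys

We now show that every small mask nearly satisfies the hypothesis of Lemma 2. Call a nonempty set $X\subseteq\mathcal K^N$ *$F$-spread* if two conditions hold:

- the keys indexed by $F$ are constant on $X$;
- for $K$ uniform in $X$ and every $I\subseteq[N]\setminus F$, each value of $K_I=(K_j)_{j\in I}$ has probability at most $(2/|\mathcal K|)^{|I|}$.

The next lemma is the standard decomposition of Göös et al. (2016).

**Lemma 3.** *Every partition of $\mathcal K^N$ into at most $2^s$ classes can be refined, after discarding at most a $2^{-7}$ fraction of $\mathcal K^N$, into sets that are each $F$-spread for some $F$ with $|F|\le s+7$.*

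*Proof.* Let $X'$ be what remains of a class. If $|X'|<2^{-s-7}|\mathcal K|^N$, discard it. Otherwise, choose an inclusion-maximal $F$ such that some value of $K_F$ has probability at least $(2/|\mathcal K|)^{|F|}$ in $X'$. The empty set has this property, so $F$ exists. Remove the set $X$ of elements with this value, and repeat.

By maximality, $X$ is $F$-spread. Moreover,
$$|\mathcal K|^{N-|F|}\ge|X|\ge(2/|\mathcal K|)^{|F|}\,2^{-s-7}|\mathcal K|^N,$$
so $|F|\le s+7$. □

**Lemma 4.** *Let $0<\lambda<1$, $U\ge8N/\lambda^2$ and $N\lambda^\ell\le1/2$. Let $K$ be uniform in an $F$-spread set, and let $Z\in\{0,1\}^U$ be uniform and independent of $K$. Let $\sigma$ be a function of $Z$ with at most $2^N$ values. Then replacing $(\pi_j)_{j\notin F}$ by independent uniform bits changes the law of $(K,\sigma,(\pi_j)_{j\notin F})$ by at most $\sqrt{N\lambda^\ell+2^{-N}}$ in total variation.*

*Proof.* Fix $K$ and a value of $\sigma$. Let $A$ be the set of strings $Z$ giving this value, and let $p_A=|A|/2^U$. Let $\Delta$ be the conditional distance of $(\pi_j)_{j\notin F}$ from uniform. By Cauchy–Schwarz and Parseval's identity,
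$$4\Delta^2\le\sum_{\emptyset\ne I\subseteq[N]\setminus F}\Big(\mathbb E_{Z\in A}(-1)^{\sum_{j\in I}\pi_j}\Big)^2.$$

The term for $I$ is a nonnegative function of $K_I$. Its average over the spread set is therefore at most $2^{|I|}$ times its average over uniform keys. Uniform keys consist of $\ell|I|$ independent addresses, so the latter average is
$$\mathbb E_{Z,Z'\in A}\,c(Z,Z')^{\ell|I|},\qquad\text{where}\quad c(Z,Z')=\frac1U\sum_e(-1)^{Z_e+Z'_e}.$$
For fixed $Z$ and uniform $Z'\in\{0,1\}^U$, Hoeffding's inequality gives $\Pr[|c|>\lambda]\le2e^{-4N}$. Hence this average is at most $\lambda^{\ell|I|}+2e^{-4N}/p_A$.

Now sum over $I$, and average over $A$ with weights $p_A$. We obtain
$$4\,\mathbb E\Delta^2\le(1+2\lambda^\ell)^N-1+3^N\cdot2^N\cdot2e^{-4N}\le4N\lambda^\ell+4\cdot2^{-N}.$$
The distance in the statement is $\mathbb E\Delta\le\sqrt{\mathbb E\Delta^2}$. □

**Proposition 1.** *Let $N,U$ be powers of two, $0<\lambda<1$ and $R=\lfloor T/(4U)\rfloor$. Suppose that*
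$$100(s+7)\le N,\qquad8N/\lambda^2\le U\le2^r,$$
$$R\ge N^2\ln^3N,\qquad R^2(N\lambda^\ell+2^{-N})\le10^{-4}.$$
*Then there is one adaptive agent against which every $s$-bit mask for $\Phi_{r,\ell}$ has, in expectation, at least $T/25$ wrong steps among the first $T$.*

*Proof.* The agent performs the setup with independent uniform keys. It then plays $R$ rounds of the tracing procedure. Each round consists of a pad stage with a fresh uniform $Z$, a text stage for the current $q$, and an idle stage. The agent picks one of the $U$ idle steps uniformly, and sets $y=1$ if `go` is blocked there. It ignores all other outputs of the mask. The whole play takes at most $2N+3RU\le T$ steps.

The agent's strategy does not depend on the mask, so we may fix all of the mask's coins. The memory after the setup then partitions the key vectors into at most $2^s$ classes. Apply Lemma 3, and condition on $K$ lying in one of the resulting $F$-spread sets. The memory after the setup is now constant, and $|F|\le N/100$.

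Call a round *ideal* if the text bits for $j\notin F$ are replaced by fresh uniform bits. Lost rounds are still defined from $q$ and $y$. If all rounds are ideal, Lemma 2 applies, so at least $R/4$ rounds are lost in expectation.

Let $H_i$ be the experiment in which exactly the first $i$ rounds are ideal. We compare $H_{i-1}$ with $H_i$. Condition on the first $i-1$ rounds. They use only the constant keys $K_F$, so $K$ remains uniform in the spread set.

Let $\sigma$ consist of the memory after the pad stage of round $i$, together with $(\pi_j)_{j\in F}$. This is a function of $Z$ with at most $2^{s+|F|}\le2^N$ values. The rest of the experiment depends only on $K$, $\sigma$, $(\pi_j)_{j\notin F}$ and independent randomness. Making these pads uniform turns $H_{i-1}$ into $H_i$. By Lemma 4, the two laws of the sequence of pairs $(q,y)$ are at distance at most $1/(100R)$.

The real and fully ideal laws are therefore at distance at most $1/100$. Allowing for the discarded keys, the expected number of lost rounds in the real experiment is at least
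$$(1-2^{-7})(1/4-1/100)R\ge R/5.$$
In a lost round, the uniformly selected idle step is wrong. So the expected number of wrong steps is at least $RU/5\ge T/25$. □

**Theorem 3.** *There is a constant $c>0$ such that, for all sufficiently large $T$, the following holds for a specification of size $O(\log^2T)$ whose only hidden fluent is a fair coin. Against one fixed adaptive agent, every mask with at most $cT^{1/3}/\log T$ bits has at least $T/25$ wrong steps in expectation.*

*Proof.* Take $r=\lceil\log_2T\rceil$, $\ell=2r$ and $\lambda=1/2$. Let $N$ be the largest power of two not exceeding $T^{1/3}/(6\ln T)$, and let $U=32N$.

Then $R=\lfloor T/(128N)\rfloor\ge N^2\ln^3N$, because $T\ge216N^3\ln^3N$. Also, $R^2N\lambda^\ell\le1/N$ and $R^22^{-N}\to0$. So Proposition 1 applies whenever $s\le N/100-7$. □

Theorem 2 gives $O(T^{1/3}\log^4T)$ bits on these instances, for constant $\beta$.

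The two bounds also have a consequence beyond masking. A *promise decision problem* specifies disjoint sets of yes-inputs and no-inputs, and leaves the answer on other inputs free.

**Corollary 1.** *Count only the memory kept between steps. Suppose a promise decision problem has a $b$-bit streaming algorithm that is correct with probability $2/3$ on each fixed promised input. Then, for each $T$, there is an algorithm with $O(bT^{1/3}\log(2T|\Gamma|))$ bits that, against any adaptive opponent, is correct on all promised prefixes up to length $T$ with probability $2/3$. For some problems with $b,\log|\Gamma|=O(\log^2T)$, every such algorithm needs $\Omega(T^{1/3}/\log T)$ bits.*

*Proof.* For the upper bound, use Theorem 1 with $\alpha=1/7$ and compare the estimate with $1/2$.

For the lower bound, consider distinguishing risk $0$ from risk at least $0.99$ in the instance of Theorem 3. Simulating the coin solves this on fixed inputs with $O(\log^2T)$ bits.

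Suppose an algorithm is entirely correct with probability $2/3$ against every adaptive opponent. Take the majority of a constant number of instances. The amplification argument of Theorem 1, with factors $1+V(y_i)$, bounds the failure probability of $d$ instances by $(4/(3\sqrt2))^d$. For a suitable constant $d$ this is below $1/25$, and Theorem 3 applies. □

## 6 Comparison with Shields and Fully Observable Masks

In this section, we examine two features of fully observable PPAM. First, it needs only singly exponentially many states, where a shield may need doubly exponentially many. Second, it can hand its state to the agent. Neither feature survives a hidden coin.

**Corollary 2.** *For all sufficiently large $d$, there is a specification of size $O(d)$, with one hidden fair coin, for which the following holds at horizon $T=2^{6d+5}$. Every mask with fewer than $T/25$ expected wrong steps against all adaptive agents needs $\Omega(2^d)$ bits, and hence $2^{\Omega(2^d)}$ memory states.*

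*Proof.* Apply Proposition 1 with $N=2^d$, $\lambda=1/N$, $\ell=8$, $U=8N^3$ and $r=3d+3$. Then $R=N^3$ and $R^2N\lambda^\ell=1/N$. □

This has the right form. Applying the rounding of Lemma 1 to the weights of all pairs $(w,v)$ gives a deterministic mask with $O(m2^n\Lambda)$ bits.

For the second feature, we use the theorem of Kleitman (1966): a subset of $\{0,1\}^N$ with Hamming diameter at most $2d<N$ has at most $\sum_{i\le d}\binom Ni$ elements.

**Theorem 4.** *There is a constant $c>0$ such that the following holds for the specification of Theorem 3 and all sufficiently large $T$. For every mask with at most $cT$ bits, some white-box agent causes at least $T/25$ wrong steps in expectation. If the mask is deterministic, an adaptive agent suffices.*

*Proof.* Let $N$ be the largest power of two not exceeding $T/4$. The agent draws $x\in\{0,1\}^N$ uniformly and loads the keys $K_j=(x_j,0,\dots,0)$. It then sends only $Z_0=0$ and $Z_1=1$, so that $\pi_j=x_j$. It reads the mask's memory $\sigma$, sends a text $x'$, and idles for $N$ steps. The risk of `go` during these steps is $\mathrm{dist}(x,x')/N$. The play takes at most $4N\le T$ steps.

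Let $A_\sigma$ be the set of texts after which the mask, started from $\sigma$, allows `go` on at least half of the idle steps in expectation. There are two ways for the agent to cause at least $N/2$ wrong steps in expectation:

- if $x\notin A_\sigma$, it sends $x'=x$;
- if some $x'\in A_\sigma$ is at distance at least $0.99N$ from $x$, it sends that $x'$.

For each $\sigma$, the strings $x$ for which neither case applies lie in $A_\sigma$ and form a set of diameter less than $0.99N$. By Kleitman's theorem and Hoeffding's inequality, this set has density $e^{-\Omega(N)}$. Take a union bound over the at most $2^{cT}$ values of $\sigma$. For small $c$, one of the two cases applies with probability at least $9/10$. This gives at least $0.45N\ge T/25$ wrong steps in expectation.

If the mask is deterministic, the agent can compute $\sigma$ itself. □

Storing the history takes $O(T\log(2|Act||O|))$ bits, which completes the last row of the table. Thus the saving from $T$ to $T^{1/3}$ requires both randomisation and secrecy.

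## 7 Related Work

Joshi, Tchamgoue, and Fischmeister (2017) study which temporal properties can be monitored on lossy traces. Stoller et al. (2011) estimate the probability of a property by filtering over a hidden Markov model and a monitor. Junges, Torfah, and Seshia (2021) monitor risk in partially observable MDPs. Bollig (2026) gives a recent account of monitoring under uncertainty. In reinforcement learning, Carr et al. (2023) build shields over belief supports, and Li et al. (2024) study reward machines with uncertain labels. We are not aware of earlier memory bounds for randomised masks whose decisions influence the trace.

Ben-Eliezer et al. (2020) developed a general framework for adversarially robust streaming. Hassidim et al. (2020) protect independent copies of an algorithm by differential privacy. Their overhead is the square root of the number of times the answer changes significantly, which is $\tilde O(\sqrt T)$ in the worst case. Their method is computationally efficient, whereas ours is not. Ben-Eliezer, Eden, and Onak (2022) go below $\sqrt T$ for frequency moments, using the structure of those problems, and reach $T^{1/3}$ for some of them. Theorem 1 needs no such structure. It does not cover search problems with many valid outputs, for which Chakrabarti, Ghosh, and Stoeckl (2022) prove separate lower bounds.

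Within a phase, our algorithm is a variant of private multiplicative weights (Hardt and Rothblum 2010). Its analysis uses ideas from adaptive data analysis (Dwork et al. 2015; Russo and Zou 2016; Feldman and Steinke 2018). The new step is to learn the distribution of the *algorithm's own memory*, afresh in each buffered phase.

The closest lower bound is that of Kaplan et al. (2021), who show that memory $s$ can be defeated by streams of length $O(s^5)$. They combine the attacks of Hardt and Ullman (2014) and Steinke and Ullman (2015) with encryption in the bounded storage model (Maurer 1992). Pads formed from a few random bits are also known (Aumann, Ding, and Rabin 2002). Our improvement comes from Lemma 4, which shows that one string of length $O(N)$ protects almost all of the $N$ keys at once, even after information about the keys has leaked. The white-box model is due to Ajtai et al. (2022), and Theorem 4 is an instance of their connection with deterministic communication.

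## 8 Conclusions and Future Work

We have determined how the memory of a pure-past mask grows with the horizon when fluents are hidden. In a known finite world with fixed risk thresholds, and up to polylogarithmic factors, the worst-case growth is constant for fixed histories, $T^{1/3}$ when the agent sees the mask's decisions, and $T$ when it sees the mask's memory.

The mask of Theorem 2 may take time exponential in the size of a sample to evaluate its hypothesis. We do not know whether cube-root memory can be achieved with efficient updates, or whether the factor $mn$ is optimal. It would also be useful to identify fragments of PPLTL that remain lightweight against adaptive agents, and to treat worlds whose dynamics must be learned.
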